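# A SHORT PROOF OF AUDIBERT'S ORACLE INEQUALITY FOR GIBBS CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audibert proposed to choose the temperature of a Gibbs classifier through successive empirical comparisons, and proved a localized oracle inequality for this choice. We give a short self-contained proof of his theorem, for the same algorithms and at the same confidence level. The data are i.i.d. and the loss is the classification loss. The prior is fixed in the inductive setting, and is a measurable almost exchangeable function of the data in the transductive one.

The selection rule is analysed by an inequality valid for every sample. Its remainder terms involve one temperature at a time and are controlled through a Rényi divergence of order two.

**Contents.** 1. Setup and notations. 2. The existing analyses of temperature selection. 3. Choosing the temperature with relative bounds. 4. Comparison between two Gibbs estimators. 5. Two properties of Gibbs estimators. 6. General exponential bounds. 7. Proofs. Appendix A. Measurability of the prior.

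*Key words and phrases.* Gibbs classifiers, PAC-Bayesian bounds, localization, oracle inequalities, Rényi divergence.

## 1. Setup and notations

Let $Z_k=(X_k,Y_k)$, $1\le k\le 2N$, be independent pairs with common law $\mathbb P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. The first $N$ pairs form the training sample. The model $\mathcal F$ is a measurable space of classifiers such that $(f,x)\mapsto f(x)$ is measurable.

Let $\bar{\mathbb P}$, $\bar{\mathbb P}'$ and $\bar{\bar{\mathbb P}}$ be the empirical distributions of the first $N$ pairs, the last $N$ pairs and all the pairs. The probabilities of $\{Y\ne f(X)\}$ under $\mathbb P$, $\bar{\mathbb P}$ and $\bar{\mathbb P}'$ are written $R(f)$, $r(f)$ and $r'(f)$. We put $\mathbb P_{f_1,f_2}\triangleq\mathbb P[f_1(X)\ne f_2(X)]$, and similarly for the empirical distributions.

A prior distribution $\pi$ on $\mathcal F$ is given, in one of two settings.

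- *Inductive setting.* The prior does not depend on the data, and the risk of interest is $R$.
- *Transductive setting.* The risk of interest is $r'$. The prior may depend measurably on $Z_1^{2N}$, provided it is *almost exchangeable*, that is, unchanged when any $Z_k$ is swapped with $Z_{N+k}$.

In the transductive setting, we fix the $2N$ points and perform each of the $N$ swaps independently with probability $1/2$. Probabilities, the expectation $\mathbb E$ and the word "non-random" then refer to these swaps. In particular, $\pi$ is non-random. Swaps preserve $\mathbb P^{\otimes 2N}$, so by integration our probability bounds also hold under $\mathbb P^{\otimes 2N}$.

The following notations let us treat both settings together.

| | inductive | transductive |
|---|---|---|
| target risk $T$ | $R$ | $r'$ |
| mean risk $m=\mathbb E r$ | $R$ | $(r+r')/2$ |
| distance $d$ used by the algorithm | $\bar{\mathbb P}_{\cdot,\cdot}$ | $\bar{\bar{\mathbb P}}_{\cdot,\cdot}$ |
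| distance $D$ used in the guarantee | $\mathbb P_{\cdot,\cdot}$ | $\bar{\mathbb P}'_{\cdot,\cdot}$ |

For a probability distribution $\nu$ and a bounded measurable function $h$, write $\nu h\triangleq\int h\,d\nu$ and $\nu_h\triangleq\frac{e^h}{\nu e^h}\cdot\nu$. The Kullback-Leibler divergence and the Rényi divergence of order two are

$$K(\mu,\nu)\triangleq\mu\log\frac{d\mu}{d\nu},\qquad K_2(\mu,\nu)\triangleq\log\nu\Big[\Big(\frac{d\mu}{d\nu}\Big)^2\Big],$$

with value $+\infty$ unless $\mu\ll\nu$. Both are nonnegative and additive over products. We use three classical facts:

$$\mu h\le K(\mu,\nu)+\log\nu e^h,\quad\text{with equality for }\mu=\nu_h,\tag{1.1}$$

$$K(\nu_h,\nu)+K(\nu,\nu_h)=\nu_hh-\nu h,\tag{1.2}$$

$$\log\mu e^h\le\tfrac12\log\nu e^{2h}+\tfrac12K_2(\mu,\nu).\tag{1.3}$$

The first says that $K(\mu,\nu_h)\ge0$. The second follows from $\log\frac{d\nu_h}{d\nu}=h-\log\nu e^h$. The third is the Cauchy-Schwarz inequality.

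For $\lambda>0$ and a bounded measurable $\delta\ge0$ on $\mathcal F^2$, define the variance term

$$V_\lambda(\mu,\delta)\triangleq\log(\mu\otimes\mu)\exp\Big(\frac{\lambda^2}{N}\delta\Big).$$

It is nonnegative and nondecreasing in $\delta$. Jensen's inequality and (1.3) give respectively

$$cV_\lambda(\mu,\delta)\le V_\lambda(\mu,c\delta)\quad\text{for }c\ge1,\tag{1.4}$$

$$V_\lambda(\mu,\delta)\le\tfrac12V_\lambda(\nu,2\delta)+K_2(\mu,\nu).\tag{1.5}$$

Section 2 reviews earlier work, and Section 3 states the theorem. It follows from the three propositions of Sections 4 and 5. Section 6 contains the two elementary exponential bounds that we need, and Section 7 completes the proofs.

## 2. The existing analyses of temperature selection

**2.1. The original proof.** PAC-Bayesian bounds go back to McAllester [9], and their localization to Catoni [6]. Audibert [3] obtained localized empirical bounds on the difference between the risks of two randomized estimators. His main application is the choice of the Gibbs temperature, in the transductive setting [3, Theorem 3.4] and in the inductive one [3, Theorem 3.6]. These are the results proved here. They lead to adaptive optimal rates under complexity and margin assumptions [4, Section 2.3].

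The transductive proof in [3] has three layers on top of the relative bounds:

- two-sided concentration of partition functions (Theorem 8.6);
- comparisons between variance terms under different Gibbs distributions (Lemma 9.1);
- a bracketing of the Gibbs risk, with a bound on $K(\pi_{-\lambda r},\pi_{-\lambda r'})$ (Theorem 6.3 and Lemma 9.3).

By the count at the end of [3, Section 9.3], these layers take fourteen deviation inequalities per temperature. The inductive proof goes through a parallel chain (Theorems 8.3 and 6.4, Lemmas 9.2 and 9.4).

**2.2. Later work.** Catoni [7, Chapter 2] and Alquier [1] analyse other selection rules based on relative bounds. The survey [2, Section 4.5] presents a localized oracle inequality under a Bernstein condition, at a temperature that depends on the constant in that condition. The inductive theorem is restated in [4, Theorem 1]. We know of no proof of Audibert's theorem other than the original one.

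**2.3. The present argument.** We dispense with the three layers above. A failed comparison in the algorithm forces the two posteriors to be close in Kullback-Leibler divergence. This gives an oracle inequality for every sample (Proposition 5.1). At a fixed temperature, all the Gibbs distributions involved lie in a single one-parameter exponential family. One exponential moment therefore pays for every change of measure between them, and two deviation inequalities per temperature suffice (Proposition 5.2).

Several ingredients are borrowed.

- Section 4 is Audibert's localization argument [3, Lemma 4.4]. We combine it with Catoni's hyperbolic form of the relative bound and his use of a Gibbs prior at a different temperature [7].
- The first inequality in (5.2) is essentially in [3, Section 9.3.2].
- The last step of Section 7.2 keeps two ideas from [3, Theorem 8.6 and Lemma 9.1]: testing a partition function on its non-random maximizer, and absorbing a variance term into the left-hand side.
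- Rényi changes of measure were used in PAC-Bayesian theory by Bégin, Germain, Laviolette and Roy [5]. Bounding a normalizing constant from below by Jensen's inequality is standard in Bayesian asymptotics; see [8].

## 3. Choosing the temperature with relative bounds

Let $0<\epsilon<1$. The indices $i,j$ range over the integers of $[0;\log N]$, whose number is $n\le\log(eN)$. We assume $N\ge3$, so that $n\ge2$; otherwise there is one temperature and nothing to prove. With $g(x)\triangleq(e^x-1-x)/x^2$ and $x_j\triangleq\lambda_j/N$, the parameters of [3] are as follows.

| | inductive | transductive |
|---|---|---|
| $\lambda_j$ | $0.19\sqrt N e^{j/2}$ | $\sqrt Ne^{j/2}$ |
| $L$ | $\log[2\log^2(eN)\epsilon^{-1}]$ | $\log[\log^2(eN)\epsilon^{-1}]$ |
| $a_j$ | $g(x_j)(1+x_j/2)$ | $2$ |
| $b_j$ | $1+x_jg(x_j)(1+x_j/2)^2$ | $1$ |

In the inductive setting, $x_j\le0.19$ and $\frac12\le g(x_j)\le1$. Hence, in both settings,

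$$\lambda_j\le N,\qquad\tfrac12\le a_j\le2,\qquad1\le b_j\le\tfrac43.\tag{3.1}$$

Introduce the Gibbs distributions $\rho_j\triangleq\pi_{-\lambda_jr}$ and $\tau_j\triangleq\pi_{-\lambda_jT}$, the complexities

$$\mathcal C(j)\triangleq\log\int\exp\Big(\frac{\lambda_j^2}{N}\int d_{f_1,f_2}\,\rho_j(df_2)\Big)\rho_j(df_1)\ge0,$$

and, for $i<j$, the thresholds

$$S(i,j)\triangleq\frac{a_j\lambda_j}{N}(\rho_i\otimes\rho_j)d+\frac{b_j}{\lambda_j}\big[2\mathcal C(i)+2\mathcal C(j)+3L\big]>0.$$

**Algorithm 3.1** ([3, Algorithms 3.3 and 3.6]). *Start from $u(0)=0$. Given $u(k-1)=i$, let $u(k)$ be the first index $j>i$ for which*

$$\rho_jr-\rho_ir+S(i,j)\le0.\tag{3.2}$$

*Stop when there is none. Draw the classifier from $\rho_{\hat u}$, where $\hat u$ is the last selected index.*

**Theorem 3.1.** *Consider either setting of Section 1. Let $\Lambda\triangleq\log[\log(eN)\epsilon^{-1}]$ and $C\triangleq10^4$. The algorithm stops, and with probability at least $1-\epsilon$:*

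- *every step satisfies $\rho_{u(k)}r<\rho_{u(k-1)}r$ and $\rho_{u(k)}T\le\rho_{u(k-1)}T$;*
- *the final distribution satisfies*

$$\rho_{\hat u}T\le\min_{1\le j\le\log N}\bigg\{\tau_{j-1}T+\frac1{\lambda_j}\max_{0\le i\le j}\log(\tau_i\otimes\tau_i)\exp\Big(\frac{C\lambda_i^2}{N}D\Big)+\frac{C\Lambda}{\lambda_j}\bigg\}.\tag{3.3}$$

*Proof.* See Section 7.1. □

*Remark 3.1.* The constant $C$ is left unspecified in [3], and we have not optimized it. The $\epsilon$ in the confidence level is the one used to tune the algorithm.

*Remark 3.2.* In the transductive setting, the result is proved for every fixed double sample under random swaps. This requires no measurability of the prior in the data. Measurability serves only to integrate over the double sample, and Appendix A shows that inner probabilities cannot replace it.

## 4. Comparison between two Gibbs estimators

We first check that the test (3.2) is reliable. For $t>0$, put

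$$\xi_t\triangleq\theta(t)\,m-t\,r,\qquad\theta(t)\triangleq\begin{cases}N\tanh(t/N)&\text{(inductive)},\\ t&\text{(transductive)}.\end{cases}$$

Let $\nu_1,\nu_2$ be non-random distributions on $\mathcal F$. By Lemma 6.1 below, with probability at least $1-e^{-L}$, all distributions $\mu_1,\mu_2$ satisfy

$$\mu_1\xi_t-\mu_2\xi_t\le\frac{t^2}{2N}(\mu_1\otimes\mu_2)d+K(\mu_1,\nu_1)+K(\mu_2,\nu_2)+L.\tag{4.1}$$

**Proposition 4.1.** *With probability at least $1-3\epsilon/4$, for all $i<j$, Inequality (3.2) implies $\rho_jT\le\rho_iT$.*

*Proof.* The distribution $\sigma_j\triangleq\pi_{-\theta(2\lambda_j)m/2}$ is non-random, and $\rho_j=(\sigma_j)_h$ for $h=\frac12\xi_{2\lambda_j}$. Apply successively (1.2), then (4.1) with $t=2\lambda_j$ and $\nu_1=\nu_2=\sigma_j$, then (1.1):

$$\begin{aligned}2K(\rho_j,\sigma_j)+2K(\sigma_j,\rho_j)&=\rho_j\xi_{2\lambda_j}-\sigma_j\xi_{2\lambda_j}\\&\le\frac{2\lambda_j^2}{N}(\rho_j\otimes\sigma_j)d+K(\rho_j,\sigma_j)+L\\&\le2K(\sigma_j,\rho_j)+2\mathcal C(j)+K(\rho_j,\sigma_j)+L.\end{aligned}$$

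All terms are finite, so $K(\rho_j,\sigma_j)\le2\mathcal C(j)+L$.

Now let $i<j$. Take $t=\lambda_j$ in the inductive setting and $t=2\lambda_j$ in the transductive one. In both cases, $\xi_t=\theta(\lambda_j)T-\lambda_jr$ and $t^2/2\le a_j\lambda_j^2$. Use (4.1) with $(\nu_1,\nu_2)=(\sigma_j,\sigma_i)$ and insert the bounds on the two divergences. Since $b_j\ge1$, we get

$$\theta(\lambda_j)\,(\rho_jT-\rho_iT)\le\lambda_j\big[\rho_jr-\rho_ir+S(i,j)\big].$$

This proves the implication. We have used (4.1) $n(n+1)/2\le3n^2/4$ times, and $e^{-L}\le\epsilon/n^2$. □

## 5. Two properties of Gibbs estimators

**5.1. An oracle inequality for every sample.** The next result involves no probability.

**Proposition 5.1.** *Let $1\le j\le\log N$, and let $i$ be the largest selected index not exceeding $j$. Put $U\triangleq\max_{0\le l\le j}V_{\lambda_l}(\rho_l,4d)$. Then*

$$(\lambda_j-\lambda_{j-1})(\rho_iT-\tau_{j-1}T)\le8U+16L+K_2(\rho_j,\tau_j).\tag{5.1}$$

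*Proof.* We first show that $H\triangleq K(\rho_i,\rho_j)$ is at most $4U+8L$. This is clear if $i=j$. If $i<j$, the pair $(i,j)$ failed the test (3.2), so (1.2) gives

$$H\le(\lambda_j-\lambda_i)(\rho_ir-\rho_jr)\le\lambda_jS(i,j).\tag{5.2}$$

By (1.1) on $\mathcal F^2$, we have $\frac{4\lambda_j^2}{N}(\rho_i\otimes\rho_j)d\le H+U$. By Jensen's inequality and (1.4), we have $\mathcal C(l)\le V_{\lambda_l}(\rho_l,d)\le U/4$ for $l\le j$. So (5.2) and (3.1) yield

$$H\le\tfrac12(H+U)+\tfrac43(U+3L),$$

whence $H\le4U+8L$.

Next put $h\triangleq\frac12(\lambda_j-\lambda_{j-1})(T-\tau_{j-1}T)$. Then $\tau_j=(\tau_{j-1})_{-2h}$ and $\tau_{j-1}h=0$. Jensen's inequality gives $\tau_je^{2h}=1/\tau_{j-1}e^{-2h}\le1$. By (1.1) and (1.3),

$$\rho_ih\le H+\log\rho_je^h\le H+\tfrac12K_2(\rho_j,\tau_j),$$

which implies (5.1). □

**5.2. Bounds at a fixed temperature.** Both random quantities on the right of (5.1) are controlled by the variance term of (3.3).

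**Proposition 5.2.** *Fix an index $j$ and $x>0$. Put $B\triangleq\frac12V_{\lambda_j}(\tau_j,64D)+66x$. With probability at least $1-2e^{-x}$,*

$$K_2(\rho_j,\tau_j)\le B\qquad\text{and}\qquad V_{\lambda_j}(\rho_j,4d)\le\tfrac32B.$$

*Proof.* See Section 7.2. □

## 6. General exponential bounds

We use Markov's inequality in the following form: if $\mathbb Ee^{\Xi}\le e^c$ with $c$ non-random, then $\Xi\le c+x$ with probability at least $1-e^{-x}$.

Given $f_1,f_2\in\mathcal F$, let $w_k\triangleq\mathbb 1_{Y_k\ne f_1(X_k)}-\mathbb 1_{Y_k\ne f_2(X_k)}$. Then $w_k\in\{-1,0,1\}$ and $w_k^2\le\mathbb 1_{f_1(X_k)\ne f_2(X_k)}$.

**Lemma 6.1.** *For all $t>0$ and $f_1,f_2\in\mathcal F$,*

$$\mathbb E\exp\Big\{\xi_t(f_1)-\xi_t(f_2)-\frac{t^2}{2N}d_{f_1,f_2}\Big\}\le1.\tag{6.1}$$

*Consequently, for non-random $\nu_1,\nu_2$, with probability at least $1-e^{-L}$, Inequality (4.1) holds for all $\mu_1,\mu_2$.*

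*Proof.* Put $s=t/N$, and recall that $\cosh y\le e^{y^2/2}$. In the inductive setting,

$$e^{-sw_k-s^2w_k^2/2}\le\frac{e^{-sw_k}}{\cosh(sw_k)}=1-w_k\tanh s.$$

The right-hand side has expectation at most $\exp\{-[R(f_1)-R(f_2)]\tanh s\}$. Taking the product over $k\le N$ gives (6.1).

In the transductive setting, $\xi_t(f_1)-\xi_t(f_2)=\frac s2\sum_{k\le N}(w_{N+k}-w_k)$. The swaps give independent symmetric signs to the terms of this sum and leave $d$ unchanged. Hence

$$\mathbb Ee^{\xi_t(f_1)-\xi_t(f_2)}=\prod_{k\le N}\cosh\frac{s(w_{N+k}-w_k)}2\le\exp\Big(\frac{s^2}4\sum_{k\le2N}w_k^2\Big)\le\exp\Big(\frac{t^2}{2N}d_{f_1,f_2}\Big).$$

To obtain (4.1), integrate (6.1) with respect to $\nu_1\otimes\nu_2$, then apply Fubini's theorem, Markov's inequality and (1.1). □

**Lemma 6.2.** *Independent random variables $A_1,\dots,A_N$ with values in $[-1;1]$ satisfy*

$$\mathbb E\exp\sum_kA_k\le\exp\sum_k\mathbb E(A_k+A_k^2).$$

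*Proof.* We have $\mathbb Ee^{A_k}\le1+\mathbb E(A_k+A_k^2)\le\exp\mathbb E(A_k+A_k^2)$. □

## 7. Proofs

### 7.1. Proof of Theorem 3.1

The selected indices increase, so the algorithm stops. Since $S>0$, the empirical risk decreases strictly at each step.

Take $x=\log(8n/\epsilon)$. With probability at least $1-3\epsilon/4-2ne^{-x}=1-\epsilon$, the conclusion of Proposition 4.1 holds, together with that of Proposition 5.2 for every index. We work on this event. By Proposition 4.1, the target risk never increases along the algorithm, which proves the first assertion.

Fix $j\ge1$, and let $M\triangleq\max_{0\le l\le j}V_{\lambda_l}(\tau_l,64D)$. For the index $i$ of Proposition 5.1, we have $\rho_{\hat u}T\le\rho_iT$. Propositions 5.1 and 5.2 therefore give

$$(\lambda_j-\lambda_{j-1})(\rho_{\hat u}T-\tau_{j-1}T)\le13\big(\tfrac12M+66x\big)+16L.$$

Since $\Lambda\ge\log2$, we have $x\le4\Lambda$ and $L\le3\Lambda$. Moreover $\lambda_j\le2.6(\lambda_j-\lambda_{j-1})$. Hence

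$$\rho_{\hat u}T\le\tau_{j-1}T+\frac{17M+9048\Lambda}{\lambda_j}.$$

By (1.4), $17M\le\max_{0\le l\le j}V_{\lambda_l}(\tau_l,1088D)$, and (3.3) follows. □

*Remark 7.1.* The inductive version in [4] uses larger thresholds: $4\lambda_j^2$ replaces $\lambda_j^2$ in $\mathcal C(j)$, $4L$ replaces $3L$, and $L=\log[3\log^2(eN)\epsilon^{-1}]\le4\Lambda$. Proposition 4.1 then holds a fortiori. In the proof of Proposition 5.1, we get $\mathcal C(l)\le U$ and $H\le12U+11L$. So that version holds too, with $C=3\cdot10^4$.

### 7.2. Proof of Proposition 5.2

We drop the index $j$ and write $V$ for $V_\lambda$. Introduce the non-random distribution $\nu\triangleq\pi_{-\lambda m}$ and the function $\zeta\triangleq\lambda(m-r)$. Then $\rho=\nu_\zeta$. Moreover $\tau=\nu$ in the inductive setting, and $\tau=\nu_{-\zeta}$ in the transductive one.

The function $\varphi(s)\triangleq\log\nu e^{s(\zeta-\nu\zeta)}$ is convex, nonnegative and zero at $0$. It is thus nonincreasing on $\mathbb R_-$ and nondecreasing on $\mathbb R_+$. From the definition of $K_2$,

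$$K_2(\nu_{s\zeta},\nu_{t\zeta})=\varphi(2s-t)+\varphi(t)-2\varphi(s).$$

For $-1\le t\le0\le s\le1$, this is at most

$$\Phi\triangleq\varphi(3)+\varphi(-3)=\log\iint e^{3[\zeta(f_1)-\zeta(f_2)]}\,\nu(df_1)\,\nu(df_2).$$

In particular,

$$\max\big\{K_2(\rho,\tau),\,K_2(\rho,\nu),\,K_2(\nu,\tau)\big\}\le\Phi.\tag{7.1}$$

Put $W\triangleq V(\nu,8d)$. By (1.5) and (7.1), $V(\rho,4d)\le\frac12W+\Phi$. It is therefore enough to prove that $\Phi\le B$ and $W\le B$ with probability at least $1-2e^{-x}$.

**Inductive setting.** Apply Lemma 6.2 to $A_k=-\frac{3\lambda}Nw_k$, and then to $A_k=\frac{8\lambda^2}{N^2}\mathbb 1_{f_1(X_k)\ne f_2(X_k)}$. Both lie in $[-1;1]$ because $\lambda\le0.19N$. After integration with respect to $\nu\otimes\nu=\tau\otimes\tau$, we obtain

$$\mathbb Ee^{\Phi}\le e^{V(\tau,9D)},\qquad\mathbb Ee^{W}\le e^{V(\tau,16D)}.$$

By Markov's inequality, with probability at least $1-2e^{-x}$, both $\Phi$ and $W$ are at most $V(\tau,16D)+x$. By (1.4), this is at most $B$.

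**Transductive setting.** Here $d$ and $W$ are non-random, and $3\zeta=\xi_{3\lambda}$. So (6.1) gives $\mathbb Ee^\Phi\le e^{V(\nu,9d/2)}\le e^W$. With probability at least $1-e^{-x}$,

$$\Phi\le W+x.\tag{7.2}$$

Consider the non-random distribution $Q\triangleq(\nu\otimes\nu)_{16\lambda^2d/N}$ on $\mathcal F^2$. The variables

$$q_k\triangleq Q\{(f_1,f_2):f_1(X_{N+k})\ne f_2(X_{N+k})\},\qquad 1\le k\le N,$$

are independent and lie in $[0;1]$. Their average is $QD$, whose expectation is $Qd$. Lemma 6.2 with $A_k=-q_k/2$ gives $\mathbb E\exp(-\frac N2QD)\le\exp(-\frac N4Qd)$. So, with probability at least $1-e^{-x}$,

$$Qd\le2QD+\frac{4x}N.\tag{7.3}$$

When (7.2) and (7.3) both hold, we have

$$\begin{aligned}2W&\le V(\nu,16d)=\frac{16\lambda^2}NQd-K(Q,\nu\otimes\nu)&&\text{by (1.4) and (1.1)}\\&\le V(\nu,32D)+64x&&\text{by (7.3), (1.1) and }\lambda\le N\\&\le\tfrac12V(\tau,64D)+\Phi+64x&&\text{by (1.5) and (7.1)}\\&\le\tfrac12V(\tau,64D)+W+65x&&\text{by (7.2)}.\end{aligned}$$

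Thus $W\le B-x$, and (7.2) gives $\Phi\le B$. □

## Appendix A. Measurability of the prior

This appendix is not used in the proof. The transductive results of [3] are written with inner probabilities, and [3, Section 8.3] allows priors that are not measurable in the data. We show that (3.3) cannot hold in that generality, whatever the constant $C$.

Let $X$ be uniform on $[0;1]$, $\mathcal Y=\{1,2\}$ and $Y=1$. For each set $A$ of $N$ points, let $f_A$ equal $2$ on $A$ and $1$ elsewhere. These functions form the model.

There is a set $E\subset[0;1]^{2N}$ of outer measure one that contains exactly one point of each orbit of the swaps. To build it, list the compact sets of positive measure along the first ordinal with the cardinality of the continuum. Choose in each a point whose orbit has not yet been used. This is possible because orbits are finite and each such compact set has continuum many points. Then add one point from each remaining orbit.

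On the orbit of a point $(y_1,\dots,y_{2N})\in E$ with distinct coordinates, let $\pi$ be uniform on the two classifiers $f_{\{y_1,\dots,y_N\}}$ and $f_{\{y_{N+1},\dots,y_{2N}\}}$. On the other orbits, take any fixed prior. This defines an almost exchangeable prior.

When $X_1^{2N}$ belongs to $E$ and has distinct coordinates, the two classifiers have $(r,r')=(1,0)$ and $(0,1)$. Hence $\rho_jr'\ge\frac12$ for every $j$. On the other hand, the term $j=1$ of (3.3) is at most $e^{-\sqrt N}+C(e+\Lambda)/\sqrt{eN}$. For fixed $\epsilon$ and large $N$, Inequality (3.3) therefore fails on a set of outer probability one.
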